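\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Gradient Descent Attains the Best Approximation by ReLU Networks
at Nearly the Same Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the full approximation power of deep ReLU networks is
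accessible to gradient descent without over-parameterization. For an absolute
constant $C$, we construct an initialization of the fully connected network
with width $N+C$ and depth $L+C$ that has the following property. For every
bounded data distribution, gradient descent on all weights, with a constant
step size and the square loss, comes with high probability within $\eps$ of the
smallest risk among networks with width $N$, depth $L$, and weights bounded by
$B$. The initialization does not depend on the data, and the size of the
network does not depend on $B$, $\eps$, or the sample size. For gradient flow
and a given non-atomic input distribution, we prove the same conclusion with
width $\cO(N)$, depth $\cO(L)$, $B=N$, and $\eps=N^{-L}$. Consequently, the
optimal $L^2$ approximation rates, including $(N^2L^2\ln N)^{-s/d}$ for
$s$-H\"older functions on $[0,1]^d$, hold for trained networks. Only one initial
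weight is random. Without any randomness, gradient flow cannot beat the rate
$(N^2L)^{-s/d}$. The training time in our constructions is at least
exponential.
\end{abstract}

\section{Introduction}

The approximation power of ReLU networks is now known quite precisely.
Following the fixed-width result of Yarotsky \cite{Y18}, Shen, Yang, and Zhang
\cite{SYZ} proved that width $\cO(N)$ and depth $\cO(L)$ suffice to approximate
any $f\in C([0,1]^d)$ with error $\cO\big(\omega_f((N^2L^2\ln N)^{-1/d})\big)$,
where $\omega_f$ is the modulus of continuity. Later work covers Sobolev and
Besov spaces \cite{Siegel,Yang} and, with bounded weights, all H\"older classes
\cite{Nagler}.

These are existence theorems. As is pointed out in \cite{SYZ}, the error of a
trained network also contains an optimization error, and bad local minima occur
already for one hidden layer \cite{SS}. The usual guarantees remove this error
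by giving up the size of the network. They use a width polynomial in the sample
size \cite{ALS,Zhou}, an infinite width \cite{CB}, a huge number of parallel
sub-networks \cite{KMK}, or exponentially many independent restarts \cite{BJK}.
This leaves a basic question. \emph{Can one run of gradient descent, from a
starting point that knows nothing about the target, do as well as the best
network of about the same size?} We prove that it can.

Let $\NN(N,L,B)$ be the set of functions on $[0,1]^d$ implemented by ReLU
networks with width at most $N$, at most $L$ hidden layers, and weights and
biases in $[-B,B]$. Write $[z]=\max\{-1,\min\{z,1\}\}$. For a probability
measure $\mu$ on $[0,1]^d\times[-1,1]$, put
\[
R(\phi)=\frac12\int(\phi(\bx)-y)^2\,d\mu,\qquad
R^*(N,L,B)=\min_{\phi\in\NN(N,L,B)}R([\phi]).
\]
Clipping does not increase the risk, so it only strengthens the statements
below. The measure $\mu$ may be a population or an empirical distribution. We
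write $R(\bt)$ for the risk of the network $\phi(\cdot;\bt)$. An initialization
is \emph{almost deterministic} if one coordinate is uniformly distributed on an
interval and all the others are fixed. Gradients are computed by
back-propagation, with any convention for the derivative of ReLU at zero (see
Section~\ref{sec:notation}).

\begin{theorem}\label{thm:gd}
There is an absolute constant $C\in\N^+$ with the following property. Given
$d,L\in\N^+$, $N\ge\max\{d,2\}$, $B\ge1$, and $\eps,\zeta\in(0,1)$, there exist
an almost deterministic initialization $\bt_0$ of the fully connected ReLU
network with width $N+C$ and depth $L+C$, a step size $\eta>0$, and $T\in\N^+$
such that, for every $\mu$, the iteration
$\bt_{t+1}=\bt_t-\eta\nabla R(\bt_t)$ satisfies
\[
R(\bt_T)\le R^*(N,L,B)+\eps
\]
with probability at least $1-\zeta$.
\end{theorem}

The proof uses the discreteness of the steps, and the risk goes up and down
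along the way. Our second theorem shows that neither feature is needed if
constant factors in the size are allowed.

\begin{theorem}\label{thm:flow}
Let $d,L,N,B,\eps,\zeta$ be as above. Let $\nu$ be either the uniform
distribution on $n$ distinct points of $[0,1]^d$, or a distribution on
$[0,1]^d$ without atoms, in which case set $n=\infty$. There exist $T>0$ and an
almost deterministic initialization of a fully connected ReLU network with
\[
\text{width}\le CN\quad\text{and}\quad
\text{depth}\le C\Big(L+\frac{L\ln B+\ln(1/\eps)}{\ln N}\Big)
\]
such that the following holds for every $\mu$ with input marginal $\nu$. With
probability at least $1-\zeta$, every gradient flow from this initialization
satisfies
\[
R(\bt(t))\le R^*(N,L,B)+\eps+CN^2L/n,\quad\text{for all }t\ge T.
\]
Here $C$ is an absolute constant.
\end{theorem}

By \emph{training on $f$} we mean that $\bx$ is uniform on $[0,1]^d$ and
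$y=f(\bx)$. Let $\mathcal H^s$ be the unit ball of the H\"older space of order
$s>0$ on $[0,1]^d$.

\begin{corollary}\label{cor:approx}
Let $d,L,N,\eps,\zeta$ be as above.
\begin{enumerate}[(i)]
\item At width $N+C$ and depth $L+C$ there exist $\bt_0,\eta,T$ such that, for
every measurable $f:[0,1]^d\to[-1,1]$, gradient descent trained on $f$
satisfies, with probability at least $1-\zeta$,
\[
\|\phi(\cdot;\bt_T)-f\|_{L^2}\le\inf_{\phi\in\NN(N,L,\infty)}\|\phi-f\|_{L^2}+\eps.
\]
\item At width $\cO(N)$ and depth $\cO(L)$ there is one initialization such
that, for every $s>0$ with $N,L\ge C(s,d)$ and every $f\in\mathcal H^s$,
gradient flow trained on $f$ satisfies, with probability at least $1-\zeta$,
\[
\lim_{t\to\infty}\|\phi(\cdot;\bt(t))-f\|_{L^2}\le C(s,d)\,(N^2L^2\ln N)^{-s/d}.
\]
\end{enumerate}
\end{corollary}

Part (i) places no bound on the weights of the competing networks. It transfers
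any $L^2$ approximation theorem for bounded targets to trained networks,
together with its constants. For example, gradient descent attains the bound
$131\sqrt d\,\omega_f\big((N^2L^2\log_3(N+2))^{-1/d}\big)$ of
\cite[Theorem 1.1]{SYZ}, up to $\eps$, once $C$ is added to the width and depth
stated there.

\begin{corollary}\label{cor:stat}
Draw $n\ge2$ independent samples from any $\mu$, with input marginal $\nu$ and
regression function $f$. Apply Theorem~\ref{thm:gd} to the empirical measure
with $\eps=\zeta=1/n$. Then, with probability at least $1-3/n$,
\[
\big\|[\phi(\cdot;\bt_T)]-f\big\|_{L^2(\nu)}^2\le
4\min_{\phi\in\NN(N,L,B)}\|\phi-f\|_{L^2(\nu)}^2
+C\,\frac{N^2L^2\ln(NL)\ln n}{n}.
\]
\end{corollary}

The contributions of this paper are thus the following.
\begin{enumerate}[(1)]
\item Upper bound: the optimization error, measured against the best network of
a given size, can be made arbitrarily small. The cost in width and depth is an
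additive constant for gradient descent. For gradient flow with $B=N$ and
$\eps=N^{-L}$ it is a constant factor.
\item Lower bound: the random coordinate is essential. From any deterministic
initialization, gradient flow on $W$ parameters has worst-case error at least
$cW^{-s/d}$ on $\mathcal H^s$ (Theorem~\ref{thm:lower}). At fixed width, one
random number therefore doubles the exponent of the rate.
\end{enumerate}

The idea of placing an algorithm in the initialization is not new. Finn and
Levine \cite{FL} use it without size bounds. Abbe and Sandon \cite{AS}, and
later Abbe et al.\ \cite{AKMSS}, use weights as memory cells to emulate
efficient learning algorithms on purpose-built networks of polynomial size. In
Theorem~\ref{thm:gd}, the controlling part has only a constant number of neurons
per layer, however long it runs, and it rewrites the remaining weights in
place. This is what preserves approximation rates. The closest result for
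gradient flow is due to Yarotsky \cite{Y24}. For a given distribution of
finite-dimensional targets, he constructs a smooth two-parameter model that
learns most of them. That model comes from an infinite hierarchical
construction and is not a neural network. Finally, one extra exponential neuron
removes bad local minima \cite{LSLS,KK}, but the iterates may then escape to
infinity without reaching a good risk.

Our results concern what gradient methods can reach, and they do not give an
efficient algorithm. The initializations are specially constructed, their
weights have very different magnitudes, and the dynamics carries out an
exhaustive search in exact arithmetic. We claim nothing about Gaussian
initialization.

Section~\ref{sec:analysis} collects notation and tools, derives the
corollaries, and discusses optimality. Sections~\ref{sec:gd} and
\ref{sec:flow} prove the two theorems, each from one proposition.
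Section~\ref{sec:props} proves these propositions, and
Section~\ref{sec:conclusion} lists some open questions.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item Let $\sigma(z)=\max\{z,0\}$. A neuron is \emph{off} if its pre-activation
is strictly negative. A bias is regarded as the weight of an edge from a
constant input.

\item Let $\partial\phi(\bx;\bt)$ be the convex hull of the vectors produced by
back-propagation when $\sigma'(0)$ takes any value in $[0,1]$ at each neuron.
Let $\partial R(\bt)$ be the set of all vectors
$\int(\phi(\bx;\bt)-y)\bm v(\bx)\,d\mu$ with $\bm v$ measurable and
$\bm v(\bx)\in\partial\phi(\bx;\bt)$. Gradient descent may use any element of
$\partial R(\bt_t)$. A gradient flow is a locally absolutely continuous curve
with $\dot\bt\in-\partial R(\bt)$ for almost every $t$. All derivatives of
networks are meant in this sense.

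\item Pad the $L+1$ affine maps of a network in $\NN(N,L,B)$ to matrices of
size $N\times(N+1)$ and keep the first output. The class is then
$\{\phi_\bw:\bw\in[-B,B]^P\}$ with $P=(L+1)N(N+1)$. Put
$\psi_\bw=1+[\phi_\bw]\in[0,2]$. Changing one matrix at a time gives, on
$[-B-1,B+1]^P$,
\begin{equation}\label{eq:lip}
|\psi_\bw(\bx)-\psi_{\bw'}(\bx)|\le\Lambda\|\bw-\bw'\|_\infty,\qquad
\Lambda=(L+1)\big((N+1)(B+1)\big)^{L+1}.
\end{equation}

\item In Sections~\ref{sec:gd}--\ref{sec:props} we replace $y$ by $y+1$, so
that $y\in[0,2]$. This only shifts the output bias.

\item For a large constant $Q$, the \emph{gate}
$\Theta(z,e)=\sigma(z+Q(2e-1))-Qe$ equals $ez$ when $|z|<Q$ and $e\in\{0,1\}$.
Its pre-activation is then nonzero, and its derivative in $z$ is $e$.

\item The \emph{ramp} $H_\rho(z)=(\sigma(z+\rho)-\sigma(z-\rho))/(2\rho)$ takes
values in $[0,1]$. For $|z|>\rho$ it is the indicator of $z>0$ and has
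derivative zero. Differences of ramps give the indicator of a given integer,
with derivative zero near every integer.

\item A bounded quantity is carried through a layer by one neuron, after adding
a constant that makes it strictly positive. Spare neurons have zero weights and
bias $-1$, so they stay off forever.
\end{itemize}

\subsection{Two basic lemmas}

All weights are trained with the same step size. The well-known rescaling
symmetry of ReLU networks (see, e.g., \cite{NSS}) nevertheless lets us slow
most of them down.

\begin{lemma}\label{lem:rates}
Assign a number $c_i>0$ to each hidden neuron, and $c_i=1$ to the inputs, the
constant input, and the output. Multiply the weight of each edge $j\to i$ by
$c_i/c_j$. The implemented function does not change. In terms of the old
weights, gradient descent with step size $\eta$ on the new weights uses the step
size $\eta(c_j/c_i)^2$ on the edge $j\to i$. The same holds for gradient flow,
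with time measured in units of $\eta$.
\end{lemma}

\begin{proof}
The pre-activation of neuron $i$ is multiplied by $c_i$, so no sign changes. If
$\widetilde w=(c_i/c_j)w$, then $\partial_{\widetilde w}=(c_j/c_i)\partial_w$,
and an increment of $\widetilde w$ changes $w$ by $c_j/c_i$ times as much.
\end{proof}

We call $\eta(c_j/c_i)^2$ the \emph{rate} of the edge. We always take
$\eta=K^{-4}$ and $c_i=K^{l_i}$, the latter up to a factor independent of $K$.
The number $K$ is large and is chosen last. We call $l_i$ the \emph{level} of
the neuron. It is $0$ unless stated otherwise. A \emph{source} has level $1$
and a \emph{sink} has level $-1$. An edge $j\to i$ is \emph{active} if
$l_j-l_i=2$, so that its rate is independent of $K$. It is \emph{slow} if
$l_j-l_i<2$, so that its rate tends to zero as $K\to\infty$.

\begin{lemma}\label{lem:stable}
\begin{enumerate}[(i)]
\item Let $F$ be continuous, and let $\mathcal K$ be a compact set of pairs
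$(\bx,\bt)$. Suppose that $F(\bx,\bt,\bm v)\le0$ on $\mathcal K$ for all
$\bm v\in\partial\phi(\bx;\bt)$. Then $F(\bx,\bt,\bm v)\le o(1)$ for all
$\bm v\in\partial\phi(\bx;\bt)$, uniformly as the distance from $(\bx,\bt)$ to
$\mathcal K$ tends to zero.
\item Let $\bt(t)$ be absolutely continuous and let $A\subseteq[0,1]^d$ be a
Borel set. For almost every $t$ and every measurable choice of
$\bm v(\bx)\in\partial\phi(\bx;\bt(t))$,
\[
\frac{d}{dt}\,\frac12\int_A(\phi-y)^2d\mu
=\Big\langle\int_A(\phi-y)\bm v\,d\mu,\ \dot\bt\Big\rangle.
\]
In particular, $R$ does not increase along a gradient flow.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\partial\phi$ is locally bounded and has a closed graph, so (i)
follows by compactness. Part (ii) is the chain rule of \cite{BP}. If $z(t)$ is
absolutely continuous, then $\dot z=0$ almost everywhere on $\{z=0\}$. Hence
$\frac{d}{dt}\sigma(z)=\sigma'(z)\dot z$ almost everywhere, for every value of
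$\sigma'(0)$. Apply this layer by layer for each $\bx$, and use Fubini's
theorem.
\end{proof}

Over a bounded training time, and while the other weights stay bounded, the
slow weights move by $o(1)$ as $K\to\infty$. By part (i), pointwise estimates
proved for their initial values then hold up to $o(1)$, uniformly in $\mu$.
Neurons that are off remain off.

\subsection{Proofs of Corollaries~\ref{cor:approx} and \ref{cor:stat}}

Networks with width $\cO(N)$ and depth $\cO(L)$ have pseudo-dimension
$V=\cO(N^2L^2\ln(NL))$ by \cite{BHLM}, and clipping does not increase it.

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
A bounded class of finite pseudo-dimension is totally bounded in $L^2$. Choose a
finite $\eps/2$-net inside the clipped class $\NN(N,L,\infty)$, and let $B$
bound the weights of its members. Theorem~\ref{thm:gd} with accuracy $\eps^2/8$
gives (i).

By \cite[Theorem 3.1]{Nagler}, there is $A=A(s,d)$ such that $\NN(AN,AL,1)$
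approximates every $f\in\mathcal H^s$ uniformly within
$C(s,d)(N^2L^2\ln N)^{-s/d}$, for all $N\ge2$ and $L\ge1$. Use this with
$\lfloor N/A\rfloor$ and $\lfloor L/A\rfloor$, and apply
Theorem~\ref{thm:flow} with $B=1$ and $\eps=N^{-2L}$. The additional error
$\sqrt2N^{-L}$ is dominated by the stated rate when $L\ge C(s,d)$. This gives
(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Put $\mathcal E(h)=\|h-f\|^2_{L^2(\nu)}$ and
$\mathcal E_n(h)=2R(h)-2R(f)$, where $R$ is the empirical risk. By
\cite[Theorems 9.4 and 11.4]{GKKW}, with probability at least $1-1/n$, all
clipped networks $h$ with width $N+C$ and depth $L+C$ satisfy
$\mathcal E(h)\le2\mathcal E_n(h)+\cO(V\ln n/n)$. Let $h^*$ minimize
$\mathcal E$ over the clipped class $\NN(N,L,B)$. Bernstein's inequality gives
$\mathcal E_n(h^*)\le2\mathcal E(h^*)+\cO(\ln n/n)$, and Theorem~\ref{thm:gd}
gives $\mathcal E_n([\phi(\cdot;\bt_T)])\le\mathcal E_n(h^*)+2/n$, each with
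probability at least $1-1/n$. Combine the three inequalities.
\end{proof}

\subsection{Optimality}

We comment on the rate, the training time, and the randomness.
\begin{enumerate}[(i)]
\item By the lower bound of \cite[Theorem 3]{Siegel}, no choice of weights
improves the rate in Corollary~\ref{cor:approx}(ii) when $L\le N^{\cO(1)}$ or
$N=\cO(1)$.
\item Minimizing the square loss is NP-hard already for one ReLU \cite{GKMR}.
One should therefore not expect Theorem~\ref{thm:gd} with an efficiently
computable initialization, polynomial precision, and polynomial time.
\item Theorem~\ref{thm:flow} fails for every deterministic initialization, as
the next theorem shows.
\end{enumerate}

\begin{theorem}\label{thm:lower}
For any ReLU network with $W$ parameters and any fixed $\bt_0$, there exist
$f\in\mathcal H^s$ and a gradient flow from $\bt_0$, trained on $f$, such that
$\|\phi(\cdot;\bt(t))-f\|_{L^2}\ge c(s,d)\,W^{-s/d}$ for all $t\ge0$.
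\end{theorem}

\begin{proof}
We adapt the Borsuk--Ulam argument of \cite{DHM,Y24} to nonsmooth flows. Take
$2W$ disjointly supported translates $b_1,\dots,b_{2W}$ of a smooth bump, with
side length of order $W^{-1/d}$ and height of order $W^{-s/d}$, such that all
combinations with coefficients in $[-1,1]$ lie in $\mathcal H^s$. Identify
$\mathbb S^W$ with the unit sphere in the space of polynomials of degree at
most $W$. Such a polynomial $q$ has at most $W$ zeros. By compactness there is
$\kappa>0$ such that each $q\in\mathbb S^W$ has $|q(j)|\ge\kappa$ for at least
$W$ of the indices $j=1,\dots,2W$. Hence $f_q=\sum_j[q(j)/\kappa]\,b_j$ is odd
and continuous in $q$, and $\|f_q\|_{L^2}\ge cW^{-s/d}$.

Replace $\sigma$ by $\sigma_k(z)=k^{-1}\ln(1+e^{kz})$. The resulting flow
$\bt_k$ is unique and continuous in $q$. It exists for all times, because
$|\bt_k(t)-\bt_0|^2$ is at most $t$ times the initial risk. By the Borsuk--Ulam
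theorem, some $q$ and $-q$ lead to the same parameters at time $k$. For one of
these two targets, call it $f_k$, the error is at least $cW^{-s/d}$ at time
$k$, and hence at all earlier times.

Along a subsequence, $f_k\to f\in\mathcal H^s$ uniformly and $\bt_k\to\bt$
locally uniformly, where $\bt$ is locally Lipschitz. The lower bound passes to
the limit. All limit points of the smoothed gradients lie in $\partial\phi$, so
Fatou's lemma gives, for every vector $\bm u$ and $t_1<t_2$,
\[
\langle\bm u,\bt(t_2)-\bt(t_1)\rangle\le\int_{t_1}^{t_2}\!\!\int
\max_{\bm v\in\partial\phi(\bx;\bt(t))}
\langle\bm u,-(\phi-f)\bm v\rangle\,d\bx\,dt.
\]
The inner integral is the support function of the compact convex set
$-\partial R(\bt(t))$. Thus $\bt$ is a gradient flow.
\end{proof}

The same smoothing argument shows that gradient flows exist for every $\mu$ and
every starting point.

\section{Proof of Theorem~\ref{thm:gd}}\label{sec:gd}

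\subsection{Key ideas of proving Theorem~\ref{thm:gd}}

Suppose that the network outputs $\Omega-z$ for every input, where $\Omega$ is
huge and $z$ is a weight with rate $1/\Omega$. The residual is
$\Omega+\cO(1)$, so one step adds almost exactly $1$ to $z$, whatever the data
are. In this way a constant number of weights can serve as the counters of a
counter machine, which can run any algorithm \cite{Minsky}.

The machine learns about the data through the identity
\begin{equation}\label{eq:delta}
\Delta(\bw):=R(\psi_\bw)-R(0)=\int\big(\tfrac12\psi_\bw-y\big)\psi_\bw\,d\mu\in[-2,2].
\end{equation}
The right-hand side is a derivative of the risk at the function $\psi_\bw/2$,
so gradient steps can measure it.

The main difficulty is to let the machine change a single weight of the
candidate $\phi_\bw$, using only $\cO(1)$ extra neurons in each layer and no
extra layers in between. No assignment of levels makes all the connecting edges
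slow. We arrange that the others have gradient exactly zero.

Put $m=L+3$. The \emph{core} is a network without biases, with layers
$0,\dots,m$ of $N+2$ neurons each. Denote its weights by $\bm a$. For
$\bw\in[-B,B]^P$, define $\bm a(\bw)$ as follows. Layer $0$ holds
$(\bx,1,\iota)$, padded with zeros, where $\iota>0$ will be the number of the
current instruction. Layer $1$ copies it. Layers $2,\dots,L+1$ are the hidden
layers of $\phi_\bw$. Layer $L+2$ holds $\sigma(\phi_\bw+1)$ and
$\sigma(\phi_\bw-1)$, and layer $m$ holds their difference $\psi_\bw$. Two
neurons in each layer carry $1$ and $\iota$. Then
$\|\bm a(\bw)\|_\infty\le B+1$, and the edges whose weights depend on $\bw$
start in layers $1,\dots,m-2$.

Label the core neurons by distinct integers. Consider an edge from a neuron
$t_1$ in layer $\ell^*\in\{1,\dots,m-2\}$ to a neuron $t_2$. Its \emph{address}
consists of $\ell^*$ and the five integer coefficients of
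\[
q(t)=1-2(t-t_1)^2(t-t_2)^2.
\]
This polynomial is $1$ at $t_1$ and $t_2$, and at most $-1$ at all other
integers. The \emph{empty address} has $\ell^*=1$ and $q\equiv-1$.

\begin{proposition}\label{prop:core}
For any $k,Z\in\N^+$, one can add to each layer $\ell$ of the core two groups
$U_\ell,V_\ell$ of $k+8$ neurons each, such that the following holds whenever
$\|\bm a\|_\infty\le B+2$ and $V_0$ is off.
\begin{enumerate}[(i)]
\item Evaluation mode. If $U_0$ is off and layer $0$ of the core has values in
$[0,Z]$, then all added neurons are off, and the core computes as it does
without them.
\item Access mode. Let $\bm b\in(-Z,Z)^{k+6}$ consist of $k$ numbers and an
address. Suppose that layer $0$ of the core is off, and that $U_0$ consists of
the values $(\bm b+Z,1)$ and one neuron that is off. Then $V_m$ holds
$(\bm b+Z,1,r)$.

For the address of an edge with weight $a$, all core neurons except the two
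ends of that edge are off, $r$ equals $a$ plus a constant, and no
pre-activation is zero. For the empty address, the whole core is off, and no
pre-activation is zero outside the neurons that carry $r$, which feed only one
another.
\item In both modes, each edge from the core to $U$, from $V$ to the core, or
from $V$ to $U$ has an end that is off.
\end{enumerate}
\end{proposition}

\subsection{Construction of final network}

We may assume that $B$ and $1/\eps$ are integers. Choose
$\beta\le\eps/(2\Lambda)$ with $1/\beta\in\N^+$, and let
$\mathcal G=(\beta\mathbb Z)^P\cap[-B,B]^P$.

\subsubsection*{The program}

We use a counter machine with the usual instructions: add $\pm1$ to a counter,
jump if a counter is zero, and halt. It also has a real register $g$ and three
special operations.
\begin{itemize}
\item \textsc{Write} adds $\pm\beta$ to the core edge whose address is stored in
designated counters. A signed integer is stored as the difference of two
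counters.
\item \textsc{Measure}$(\varsigma)$, for $\varsigma=\pm1$, is used when
$\bm a=\bm a(\bw)$. It subtracts $2\varsigma\Delta(\bw)$ from $g$, and it
occupies two consecutive instructions.
\item \textsc{Compare} jumps if $g/2+j\eps-3>0$, where $j$ is a designated
counter.
\end{itemize}
Initially $\bm a=\bm a(\bm 0)$ and $g=2\xi$, where $\xi$ is uniform on $[0,1]$.
For $j=0,1,\dots,6/\eps$, and for each $\bw\in\mathcal G$ in turn, the program
does the following. It moves each core weight monotonically to its value in
$\bm a(\bw)$, executes \textsc{Measure}$(1)$, halts if \textsc{Compare}
succeeds, and otherwise executes \textsc{Measure}$(-1)$.

Up to the moment of halting, the sequence of special operations is a computable
function of the integers $d,N,L,B,1/\beta,1/\eps$. Hence one fixed counter
machine produces it from these integers \cite{Minsky}. Its numbers of counters
and instructions are absolute constants. Let $T$ bound its running time, and
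let $Z-2$ bound its counters and instruction numbers. Neither depends on $\mu$
or $\xi$.

The comparison tests whether $\Delta(\bw)<\xi+j\eps-3$. It fails for $j=0$ and
succeeds for $j=6/\eps$. If the program halts at $(j,\bw)$, then every grid
point failed in round $j-1$, so $\Delta(\bw)\le\min_{\mathcal G}\Delta+\eps$.
By \eqref{eq:lip},
\begin{equation}\label{eq:halt}
R(\psi_\bw)\le R^*(N,L,B)+2\eps.
\end{equation}
Choose $\rho>0$ with $4\rho|\mathcal G|(1+6/\eps)\le\zeta$. For every $\mu$,
with probability at least $1-\zeta$,
\begin{equation}\label{eq:margin}
|\xi+j\eps-3-\Delta(\bw)|>2\rho\quad\text{for all }0\le j\le6/\eps
\text{ and }\bw\in\mathcal G.
\end{equation}

\subsubsection*{The network}

The network consists of a front, the network of Proposition~\ref{prop:core},
and a back.

The \emph{front} carries $\bx$. Its first layer contains a source with value
$1$. Its second layer contains one sink for each counter and one for $\iota$.
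The counters and $\iota$ are the weights of the edges from the source to these
sinks, and each sink has bias $1$. Ramps compute from $\iota$ the type of the
current instruction. The front then sets up evaluation mode for
\textsc{Measure} and for halt, and access mode otherwise. It turns off the
unused part of layer $0$ by subtracting a large constant. In access mode,
$\bm b$ consists of the counters, $\iota$, and an address. Gates choose the
stored address for \textsc{Write} and the empty address otherwise.

The \emph{back} reads the counters and $\iota$ from layer $m$. To do so, it
subtracts $Z$ times the neuron of $V_m$ that holds $1$, and for $\iota$ it adds
the core neuron that carries $\iota$. Thus $\iota$ is available in both modes.
Let $\psi$ be the output neuron of the core. Adding the neuron that holds $1$
gives a source with value $\psi$ in evaluation mode and $1$ in access mode. The
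weight from this source to a sink with a large bias is $g$. So the back has the
quantity $\pi=g\psi$ in evaluation mode and $\pi=g$ in access mode.

A \emph{branch} is an instruction together with the outcome of its test, if it
has one. Its indicator is $e=\sigma(2e_1+e_2-2)$. Here $e_1$ indicates the value
of $\iota$, and $e_2\in[0,1]$ indicates the outcome ($e_2=1$ if there is no
test). Both are computed by ramps, with $H_\rho$ for \textsc{Compare}. Let
$\delta$ be the change of $\iota$ that the branch requires, and let $M$ be
large. The network outputs $\sum\Theta(o,e)$, summed over all branches. Here
$o=\psi$ for halt, and otherwise
\[
o=\Omega-\delta\iota/\Omega+o',
\]
with the following values.
\begin{center}
\begin{tabular}{lll}
\hline
instruction & $\Omega$ & $o'$\\ \hline
add $\pm1$ to the counter $z$ & $M^5$ & $\mp z$\\
jump, \textsc{Compare} & $M^5$ & $0$\\
\textsc{Write} $\pm\beta$ & $M^3$ & $\mp\beta r$\\
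\textsc{Measure}$(\varsigma)$, first instruction & $M$ & $\psi/2+\varsigma M^{-2}\pi$\\
\textsc{Measure}$(\varsigma)$, second instruction & $-M$ & $\psi/2+\varsigma M^{-2}\pi$\\ \hline
\end{tabular}
\end{center}
The front and the back have $\cO(1)$ layers. Apart from the $d\le N$ neurons
that carry $\bx$, they have $\cO(1)$ neurons per layer. So the network has width
$N+C$ and depth $L+C$.

\subsubsection*{The rates}

In layer $\ell$ of the middle part, give the core, $U_\ell$, and $V_\ell$ the
respective levels
\[
2(m-\ell),\qquad 2(m-\ell)-\tfrac1{\ell+2},\qquad 2(m-\ell)+1-\tfrac1{\ell+2}.
\]
Subtracting the levels in consecutive layers shows three things. The active
edges are the core edges, the counters, $\iota$, and $g$. The edges listed in
Proposition~\ref{prop:core}(iii) have a level difference greater than $2$. All
remaining edges, including all biases, are slow. We choose the constant factors
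in $c_i$, one for each sink and one for each core layer, so that the rates are
\[
M^{-5}\text{ for the counters},\quad M^{-3}\text{ for the core},\quad
1\text{ for }\iota,\quad M^2\text{ for }g.
\]
Lemma~\ref{lem:rates} now defines $\bt_0$ and $\eta$. Only $g$ is random.

\subsection{Detailed proof}

Assume \eqref{eq:margin}. The constants in $\cO(\cdot)$ may depend on $T$ and on
everything chosen before $M$, but not on $M,K,\mu,\xi$. We claim that after
$t\le T$ steps, the weights compare as follows with the state of the machine
after $t$ instructions.
\begin{enumerate}[(a)]
\item The counters and the core weights are correct up to $\cO(M^{-2})$, and
$\iota$ is correct up to $\cO(M^{-1})$.
\item We have $g=\cO(M)$. Except in the middle of a \textsc{Measure}, $g$ is
correct up to $\cO(M^{-1})$.
\item The slow weights have moved by $o(1)$ as $K\to\infty$. The edges in
Proposition~\ref{prop:core}(iii) have not moved.
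\end{enumerate}
We argue by induction on $t$.

\step{1}{Identify the output and verify (c).}
The neurons that Proposition~\ref{prop:core} declares off remain off under the
errors in (a) and (c). The derivative with respect to an edge is exactly zero
if one of its ends is off. So the edges in Proposition~\ref{prop:core}(iii) do
not move, however large their rates are. The slow weights have gradients
bounded independently of $K$. This proves (c) for the next step.

By Lemma~\ref{lem:stable}(i), we may compute the remaining updates with the
slow weights at their initial values. The resulting error is at most $M^{-3}$
for large $K$. By (a), (b), and \eqref{eq:margin}, the indicator of the correct
branch is $1$, all other branch indicators are $0$, and they all have
derivative zero. Hence the output and its derivatives in the active weights are
those of the correct expression $o$.

\step{2}{Instructions in access mode.}
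Consider first a counter instruction, a jump, or \textsc{Compare}. The address
is exactly the empty one, and the residual is $M^5+\cO(1)$. The only nonzero
derivatives are $-\delta M^{-5}$ in $\iota$ and, for a counter instruction,
$\mp1$ in $z$. So $\iota$ changes by $\delta+\cO(M^{-5})$, and $z$ changes by
$\pm1+\cO(M^{-5})$.

For \textsc{Write}, the residual is $M^3+\cO(1)$ and the address is correct up
to $\cO(M^{-2})$. Since no pre-activation in the middle part vanishes, its
outputs are locally polynomials in $(\bm a,\bm b)$. So the derivative of $o$ in
the addressed weight is $\mp\beta+\cO(M^{-2})$, and this weight changes by
$\pm\beta+\cO(M^{-2})$. Every other core edge has an end that is off. The
derivatives in the counters are $\cO(1)$, so the counters move by
$\cO(M^{-2})$. Finally, $\iota$ changes by $\delta+\cO(M^{-1})$, and $g$ does
not change.

\step{3}{Instructions in evaluation mode.}
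Here $\bm a=\bm a(\bw)+\cO(M^{-2})$, so $\psi=\psi_\bw+\cO(M^{-2})$. A path in
the core that leaves the neurons carrying $\iota$ uses a weight of size
$\cO(M^{-2})$. Hence $\partial_\iota\psi=\cO(M^{-2})$, and the copy of $\iota$
in layer $m$ has derivative $1+\cO(M^{-2})$.

In the two instructions of a \textsc{Measure}, the residual is
$\pm M+\psi_\bw/2-y+\cO(M^{-1})$. The derivatives in the core weights are
$\cO(1)$, so these weights move by $\cO(M^{-2})$. The counters do not move, and
$\iota$ changes by $\delta+\cO(M^{-1})$. The change of $g$ is
\[
-\varsigma\int\big(\pm M+\tfrac12\psi_\bw-y+\cO(M^{-1})\big)
\big(\psi_\bw+\cO(M^{-2})\big)\,d\mu .
\]
By \eqref{eq:delta}, the two changes add up to
$-2\varsigma\Delta(\bw)+\cO(M^{-1})$. After halting, the output is $\psi$, and
every active weight moves by $\cO(M^{-2})$ per step.

This completes the induction. At time $T$ the network implements
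$\psi_\bw+\cO(M^{-2})+o(1)$, where $\bw$ satisfies \eqref{eq:halt}. Taking $M$
and then $K$ large gives $R(\bt_T)\le R^*(N,L,B)+3\eps$. Replacing $\eps$ by
$\eps/3$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:flow}}\label{sec:flow}

\subsection{Key ideas of proving Theorem~\ref{thm:flow}}

A flow cannot jump between instructions, so we use a different mechanism. The
network spends a small fraction of the inputs on adding penalty terms to the
risk. These terms confine $\bw$ to a curve $\gamma(\tau)$ that nearly fills
$[-B,B]^P$ again and again. A further term pushes $\tau$ forward. The chain of
penalties is modelled on Nesterov's Chebyshev--Rosenbrock function (see
\cite{GO}). Its triangular form will exclude stationary points.

On the remaining inputs the network outputs $g\psi_\bw$, where $g$ is a fast
weight. By \eqref{eq:delta}, the force on $g$ at $g=1/2$ compares the risk of
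$\psi_\bw$ with a threshold, which rises with $\tau$. The first candidate to
pass the threshold is nearly optimal. At that moment $g$ crosses a ridge and
falls to $1$, and the driving term disappears.

We may assume $\eps\le1/4$. We may also assume $n\ge P+2$, since otherwise it
suffices to start from the zero function. Order the weights
$w_1,\dots,w_P$ by cycling through the $L+1$ matrices, so that consecutive
weights lie in different matrices. Write $w_0=\tau$, and let
\[
\mathcal B=\{(\tau,\bw,g):\ -6\le\tau\le7,\ \|\bw\|_\infty\le B+1,\ -4\le g\le1\}.
\]

By Fubini's theorem, almost every direction $\bm u$ satisfies
$(\nu\otimes\nu)\{\bx\ne\bx':\langle\bm u,\bx-\bx'\rangle=0\}=0$. Fix such a
direction. A \emph{slab} is a set $\{\bx:\langle\bm u,\bx\rangle\in I\}$, where
$I$ is a compact interval. Choose disjoint slabs $A_+,A_-$ of mass $p$ and
$A_1,\dots,A_P$ of mass $p'$ as follows.
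\begin{itemize}
\item If $n<\infty$, each slab contains one sample point, and $p=p'=1/n$.
\item If $n=\infty$, the projection of $\nu$ has no atoms. We take $p=\eps$, and
we fix $p'\le\eps/P$ later.
\end{itemize}
Let $X$ be the complement of the slabs. The \emph{collar} is the part of $X$ in
a small neighborhood of the slabs. Its mass tends to zero with its width.

\begin{proposition}\label{prop:stack}
There is a ReLU network with width $\cO(N)$ and depth $\cO(L)$ whose active
edges have the weights $\tau,w_1,\dots,w_P,g$ and whose other edges are slow.
For weights in $\mathcal B$ and inputs outside the collar, it outputs $\tau$,
the indicators of $X$, $A_+$, $A_-$, and $\bigcup_{i=1}^PA_i$, and numbers
$\pi,r,r'$ with
\[
\pi=g\psi_\bw(\bx)\text{ on }X,\qquad \pi=g\text{ on the slabs},\qquad
(r,r')=(w_i,w_{i-1})\text{ on }A_i.
\]
The derivatives of these outputs in the active weights are those of the stated
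expressions. On the collar, the outputs and these derivatives are bounded
independently of the collar width.
\end{proposition}

\subsection{Construction of final network}

Put $\beta=\eps/(2\Lambda)$. Let $S$ be a periodic sawtooth function with range
$[-B,B]$ and period at most $\beta$. We implement it on $[-B-8,B+8]$ by
composing zigzag functions with $N$ pieces, as in \cite{Telgarsky}. This takes
width $\cO(N)$ and depth $\cO(1+\ln(B/\beta)/\ln N)$. Let $\lambda\ge1$ bound
the derivatives of this sub-network in its input.

Define $\gamma(\tau)=(S(\tau),S(S(\tau)),\dots)\in[-B,B]^P$. Then
\begin{equation}\label{eq:dense}
\min_{\tau\in J}\|\gamma(\tau)-\bw\|_\infty\le\beta\quad
\text{for each $\bw\in[-B,B]^P$ and each closed interval $J$ of length $\beta$.}
\end{equation}
Indeed, put $u_P=w_P$. For $i=P,\dots,2$, choose $u_{i-1}\in[-B,B]$ within
$\beta$ of $w_{i-1}$ such that $S(u_{i-1})=u_i$. Finally choose $\tau\in J$
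with $S(\tau)=u_1$.

Let $D$ and $M\ge D$ be large, and put $\kappa_\pm=2(D-10)\pm1/p>0$. Append $S$
and four gates to the network of Proposition~\ref{prop:stack}, so that outside
the collar the output is
\begin{equation}\label{eq:output}
\phi=\begin{cases}
g\,\psi_\bw(\bx)&\text{on }X,\\
M\big(w_i-S(w_{i-1})\big)/\sqrt{p'}&\text{on }A_i,\\
D-\tau+\xi+(g-\frac12)/p-\kappa_+\sigma(g-\frac12)&\text{on }A_+,\\
D-(g-\frac12)/p-\kappa_-\sigma(g-\frac12)&\text{on }A_-.
\end{cases}
\end{equation}
Here $\xi$ is uniform on $[0,1]$ and is added to the bias of one gate. By
\eqref{eq:lip}, the width and depth are as claimed. We start from $\tau=-5$,
$\bw=\gamma(-5)$, and $g=0$. By Lemma~\ref{lem:rates}, we give $\tau$ and $\bw$
the rate $1$, and we give $g$ a large rate $\Gamma\ge1$.

\subsection{Detailed proof}

The constants are chosen in the following order: $\rho$ and $\delta$ in Step 1,
then $D$, then $M$, then $p'$ if $n=\infty$, then $\Gamma$, then the collar
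width, and finally $K$. None of them depends on the labels or on $\xi$. The
constants in $\cO(\cdot)$ do not depend on $D$ or on anything chosen after it.
The last two choices make the terms $o(1)$ as small as we wish.

The initial risk is at most $D^2$. We follow the flow while it is in
$\mathcal B$, up to time $D^2+1$. During this time, the collar and the motion of
the slow weights contribute $o(1)$ to the risk and to its derivatives in the
active weights. Let $\bar y_i$ and $\bar y_\pm$ be the mean labels on the slabs.

\step{1}{Locate a good candidate.}
In this proof, restrict the integral in \eqref{eq:delta} to $X$, and let
$\Delta^*$ be the minimum of $\Delta$ on $[-B,B]^P$. Put
\[
c=\bar y_+-\bar y_-,\qquad G(\tau)=\tau+c-\Delta(\gamma(\tau)).
\]
Then $|G(\tau)-\tau|\le4$, and $\Delta\circ\gamma$ is
$2\Lambda\lambda^P$-Lipschitz. Set $\rho=\eps/(6\Lambda\lambda^P)$ and
$\delta=\zeta\rho/22$.

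For $u\in[-1,2]$, the first passage point
$\vartheta(u)=\min\{\tau:G(\tau)\ge u\}$ lies in $[-5,6]$ and is nondecreasing
in $u$. Put $\tau_1=\vartheta(\xi-\delta)$ and $\tau_2=\vartheta(\xi+\delta)$.
Then
\[
\mathbb E(\tau_2-\tau_1)=\int_{1-\delta}^{1+\delta}\vartheta
-\int_{-\delta}^{\delta}\vartheta\le22\delta .
\]
So $\tau_2-\tau_1\le\rho$ with probability at least $1-\zeta$. We assume this
from now on.

Put $\tau'=\Delta^*+\eps+\xi+\delta-c$. By \eqref{eq:dense}, some
$\tau\in[\tau',\tau'+\beta]$ has $\Delta(\gamma(\tau))\le\Delta^*+\eps$, and
hence $G(\tau)\ge\xi+\delta$. Thus $\tau_2\le\tau'+\beta$. Since
$G(\tau_2)=\xi+\delta$, we get $\Delta(\gamma(\tau_2))\le\Delta^*+\eps+\beta$.
Therefore
\begin{equation}\label{eq:good}
\Delta(\gamma(\tau))\le\Delta^*+3\eps\quad\text{whenever }|\tau-\tau_2|\le3\rho.
\end{equation}

\step{2}{Show that $\bw$ stays close to $\gamma(\tau)$.}
Define $F_0=F_{P+1}=0$, and for $1\le i\le P$ define
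\[
F_i=M\Big(M\big(w_i-S(w_{i-1})\big)-\sqrt{p'}\,\bar y_i\Big).
\]
The total penalty is
\[
E=\frac12\sum_{i=1}^P\int_{A_i}\big((\phi-y)^2-(\bar y_i-y)^2\big)\,d\mu
=\frac1{2M^2}\sum_{i=1}^PF_i^2+o(1).
\]
Write the velocity of $(w_0,\dots,w_P)$ as $-(\bm a+\bm b)$, where $\bm a$ is
the contribution of $A_1,\dots,A_P$. By \eqref{eq:output}, $b_0=\cO(D)$, and
$b_i=\cO(1)$ for $i\ge1$.

The slab $A_i$ contributes $F_i$ to $a_i$. On $A_{i+1}$, split the residual as
$(\phi-\bar y_{i+1})+(\bar y_{i+1}-y)$. The first part contributes at most
$\lambda|F_{i+1}|$ in absolute value. The second part needs care, because at a
kink the derivative of $S$ may depend on $\bx$. Its contribution is zero if
$n<\infty$, since the slab then carries a single input. If $n=\infty$, it is at
most $2\lambda M\sqrt{p'}$, and we choose $p'$ to make this at most $1/2$. Thus
\begin{equation}\label{eq:triangular}
|a_i-F_i|\le\lambda|F_{i+1}|+1,\quad\text{for }i=0,1,\dots,P.
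\end{equation}
Backward induction on $i$ gives
\begin{equation}\label{eq:forces}
\max_i|F_i|=\cO\big(1+\max_{i\ge1}|a_i|\big).
\end{equation}

By Lemma~\ref{lem:stable}(ii), $\dot E=-\langle\bm a,\bm a+\bm b\rangle+o(1)$.
This is negative if $|\bm a|\ge|\bm b|+1$. Otherwise \eqref{eq:forces} gives
$E=\cO(D^2/M^2)+o(1)\le\eps$. So $E$ decreases whenever it exceeds $\eps$.
Initially $E\le2Pp'$, and hence
\begin{equation}\label{eq:penalty}
E\le2Pp'+\eps\le3.
\end{equation}
It follows that $w_i-S(w_{i-1})=\cO(1/M)$ for all $i$, and therefore
\begin{equation}\label{eq:tube}
\|\bw-\gamma(\tau)\|_\infty=\cO(1/M).
\end{equation}

\step{3}{Show that the flow neither stalls nor turns back.}
Let $t_1$ be the first time at which $g=\frac12+D^{-2}$ or the flow meets the
boundary of $\mathcal B$. Before $t_1$ we have $b_0=-pD+\cO(1)$. Suppose that
$|\bm a+\bm b|\le1$. Then $a_i=\cO(1)$ for $i\ge1$. By \eqref{eq:forces} and
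\eqref{eq:triangular}, also $a_0=\cO(1)$. This contradicts $|a_0+b_0|\le1$ when
$D$ is large. So $\dot R\le-1$ before $t_1$, and $t_1\le D^2$.

Before $t_1$, the terms $\kappa_\pm\sigma(g-\frac12)$ are $\cO(1/D)$. Expand the
squares on $A_+$ and $A_-$. The two terms $\pm D(g-\frac12)$ cancel, and we
obtain
\[
R=\text{const}-pD\tau+\cO(1),
\]
where the constant does not depend on time. Since $R$ does not increase, for
large $D$ we have
\begin{equation}\label{eq:forward}
\tau(t')\ge\tau(t)-\rho,\quad\text{for }t\le t'\le t_1.
\end{equation}

\step{4}{Show that $g$ crosses the ridge near $\tau_2$.}
Let $k=2/p+\int_X\psi_\bw^2\,d\nu$, so that $4\le k\le\bar k:=2/p+4$. The
terms with $\kappa_\pm$ in \eqref{eq:output} make a nonpositive contribution to
$\partial_gR$, because $\phi>y$ on $A_\pm$. Before $t_1$, equations
\eqref{eq:output} and \eqref{eq:tube} therefore give
\begin{equation}\label{eq:force-g}
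\partial_gR\le k(g-\tfrac12)+\xi-G(\tau)+\cO(1/D).
\end{equation}
Put $\delta'=\delta/(4\bar k)$. If $g\le\frac12-\delta'$, then
\eqref{eq:force-g} is an equality up to $\cO(1/D)$. We draw three consequences.

First, $\partial_gR<0$ when $g\le-3$, because $G\ge-10$ on $\mathcal B$. So
$g\ge-3$.

Second, until $\tau$ first reaches $\tau_1$, we have $\xi-G(\tau)>\delta$. Then
$\partial_gR>0$ for $g\in[\frac12-2\delta',\frac12-\delta']$, so $g$ cannot
cross this interval.

Third, suppose that $\tau$ reaches $\tau_2$ before $t_1$. Fix
$\rho'\in(0,\rho]$, depending only on $\delta,\rho,\Lambda,\lambda,P$, such that
$G\ge\xi+\delta/2$ within distance $\rho'$ of $\tau_2$. In this neighborhood
\eqref{eq:force-g} gives $\dot g\ge\Gamma\delta/4$. On $\mathcal B$, the speed
of $(\tau,\bw)$ has a bound that does not depend on $\Gamma$. For large
$\Gamma$, the time $t_1$ therefore comes before $\tau$ leaves the neighborhood.

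Together with \eqref{eq:tube} and \eqref{eq:forward}, these facts show that the
flow does not meet the boundary of $\mathcal B$ up to time $t_1$. So
$g(t_1)=\frac12+D^{-2}$, and $\tau$ has reached $\tau_1$ by then. Hence
$\tau_1-\rho\le\tau(t_1)\le\tau_2+\rho$, and $|\tau(t_1)-\tau_2|\le2\rho$.

\step{5}{Estimate the risk when $g=1$.}
For $\frac12+D^{-2}\le g\le1$, the outputs on $A_\pm$ have derivative
$-2(D-10)$ in $g$, and they are at least $3$. So
$\partial_gR\le\cO(1)-2p(D-10)\le-1$. Thus $g$ reaches $1$ within time
$1/\Gamma$. For large $\Gamma$, $\tau$ moves by at most $\rho$ in this time.

At that moment, $\Delta(\bw)\le\Delta^*+4\eps$ by \eqref{eq:good} and
\eqref{eq:tube}. So $X$ contributes at most $R^*(N,L,B)+4\eps+o(1)$ to the
risk. By \eqref{eq:penalty}, the slabs $A_1,\dots,A_P$ contribute at most
$3Pp'+\eps$. The outputs on $A_+$ and $A_-$ are $10-\tau+\xi\in[3,17]$ and $10$,
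so these slabs contribute at most $200p$. In total,
\[
R\le R^*(N,L,B)+6\eps+3Pp'+200p.
\]
By Lemma~\ref{lem:stable}(ii), this bound holds at all later times, however the
weights move. Inserting the values of $p$ and $p'$, and replacing $\eps$ by
$\eps/209$, proves the theorem. \qed

\section{Proofs of propositions in Sections~\ref{sec:gd} and \ref{sec:flow}}
\label{sec:props}

\subsection{Proof of Proposition~\ref{prop:core}}

Write $U_\ell=(\bm u_\ell,e_\ell,c_\ell)$ and
$V_\ell=(\bm v_\ell,e'_\ell,r_\ell)$, where $\bm u_\ell,\bm v_\ell\in\R^{k+6}$.
The neurons $e_\ell$ and $e'_\ell$ indicate which group carries $\bm b$, and
$c_\ell$ signals the transfer from $U$ to $V$. Let $(\ell^*_\ell,q_\ell)$ be the
address part of $\bm u_\ell-Ze_\ell$. Let $h_{\ell,j}$ be the core neurons, and
$t_{\ell,j}$ their labels.

Choose $Q>2Z+2B+4$ larger than every sum $\sum_jh_{\ell,j}$ that the core alone
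produces for $\|\bm a\|_\infty\le B+2$ and inputs in $[0,Z]$. Define
\begin{align*}
e_{\ell+1}&=\sigma(2e_\ell-1-Qc_\ell),\\
\bm u_{\ell+1}&=\sigma(\bm u_\ell+e_\ell-1-Qc_\ell),\\
c_{\ell+1}&=\sigma\big((2\ell+4)e_\ell-2\ell^*_\ell-1-Qc_\ell\big),\\
e'_{\ell+1}&=\sigma(2e'_\ell+2c_\ell-1),\\
\bm v_{\ell+1}&=\sigma\big(\bm u_\ell+\bm v_\ell-Q(1-e'_\ell-c_\ell)\big),\\
r_{\ell+1}&=\sigma\Big(r_\ell+Q^{1-\ell}\sum_jh_{\ell,j}-Q^2(1-e'_\ell)\Big),\\
h_{\ell+1,i}&=\sigma\Big(\sum_ja_{\ell,i,j}h_{\ell,j}
   +Q^{\ell+1}q_\ell(t_{\ell+1,i})-Q^{\ell+2}e'_\ell\Big).
\end{align*}
All arguments are affine in the neurons of layer $\ell$.

In evaluation mode, suppose that $U_\ell$ and $V_\ell$ vanish. Then the first six
arguments are strictly negative, and the added terms in the last one vanish.
This proves (i).

In access mode, induction on $\ell$ gives the following.
\begin{itemize}
\item For $\ell\le\ell^*$ we have $e_\ell=1$ and $\bm u_\ell=\bm b+Z$. For
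$1\le\ell\le\ell^*$ the pre-activation of $c_\ell$ is $2(\ell-\ell^*)+1$. So
$c_\ell$ is off before layer $\ell^*$, and $c_{\ell^*}=1$. After that, $U_\ell$
is off.
\item For $\ell\le\ell^*$ the group $V_\ell$ is off. For $\ell>\ell^*$ we have
$e'_\ell=1$ and $\bm v_\ell=\bm b+Z$.
\item For the address of an edge, the core is off before layer $\ell^*$. In
layer $\ell^*$, only the first end of the edge is not off, and it has value
$Q^{\ell^*}$. In layer $\ell^*+1$, the second end has value
$Q^{\ell^*}(Q+a)$. The other pre-activations in that layer are at most
$Q^{\ell^*}(B+2-Q)<0$. The term with $e'_\ell$ turns off all later core layers.
Hence $r_\ell$ is off for $\ell\le\ell^*+1$, and $r_\ell=Q+a>0$ for
$\ell^*+2\le\ell\le m$.
\item For the empty address, the same computation shows that the whole core is
off.
\end{itemize}
This proves (ii). For (iii), the only layers that are not entirely off are
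$\ell\le\ell^*$ for $U$, $\ell\in\{\ell^*,\ell^*+1\}$ for the core, and
$\ell\ge\ell^*+1$ for $V$. Since edges go from layer $\ell$ to layer $\ell+1$,
each edge of the three listed kinds has an end that is off. \qed

\subsection{Proof of Proposition~\ref{prop:stack}}

We use the following fact from \cite{DDFHP}, in the form stated in
\cite[Section 4.1]{Yang}. A continuous piecewise linear function with at most
$6N^2L$ breakpoints in a compact interval agrees on that interval with a network
of width $6N+2$ and depth $2L$.

The first part of the network computes $\cO(1)$ functions of
$\langle\bm u,\bx\rangle$. They are the required indicators, the indicator of
$A_1$, and the indicator $\chi$ of the union of all slabs. They also include
six integers which, on $A_i$, give the matrix, row, and column of $w_i$ and of
$w_{i-1}$. These integers equal $-1$ where no such position is defined. Each
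function is interpolated linearly across the collar, so it has at most $4(P+2)$
breakpoints. This takes width $\cO(N)$ and depth $\cO(L)$, and involves no
active weight.

The weight $\tau$ joins a source of value $1$ to a sink with bias $7$. For the
matrices $\ell=0,\dots,L$, use successive layers
\[
s_{\ell,j}=\sigma(h_{\ell,j}+\chi_{\ell,j}),\qquad
z_{\ell,k}=\sigma\Big(Q+\sum_{j=0}^Nw_{\ell,k,j}s_{\ell,j}\Big),\qquad
h_{\ell+1,k}=\sigma(z_{\ell,k}-Q-Q\chi).
\]
Here $h_{0,j}=\sigma(x_j-Q\chi)$ for $j\ge1$, with $x_j=0$ for $j>d$, and
$h_{\ell,0}=\sigma(1-Q\chi)$. The constant $Q$ exceeds $B+1$ and all
pre-activations of $\phi_\bw$ on $\mathcal B$ in absolute value. The indicator
$\chi_{\ell,j}$ equals $1$ on $A_i$ exactly when column $j$ of matrix $\ell$
contains $w_i$ or $w_{i-1}$, and it is zero elsewhere outside the collar. It is
computed from the six integers by $\cO(1)$ neurons. The neurons $s_{\ell,j}$ are
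sources and the neurons $z_{\ell,k}$ are sinks.

Outside the collar, these layers evaluate $\phi_\bw$ on $X$. On a slab, every
$h_{\ell,j}$ is off. So $s_{\ell,j}=\chi_{\ell,j}$, with derivative zero in the
active weights. The weights $w_i$ and $w_{i-1}$ lie in different matrices.
Hence on $A_i$ each of them equals one of the numbers $z_{\ell,k}-Q$, with the
same derivatives. Gates select these two numbers and add them to running sums
$r$ and $r'$. On $A_1$, a gate adds $\tau$ to $r'$ instead. Each matrix needs
$\cO(1)$ layers of width $\cO(N)$.

Finally, put $\psi=1+[z_{L,1}-Q]$. The source
$\sigma(\Theta(\psi,1-\chi)+\chi)$ equals $\psi_\bw$ on $X$ outside the collar,
and it equals $1$ on the slabs. Join it by the weight $g$ to a sink with bias
$9$, and subtract $9$ to obtain $\pi$.

Different groups of sources and sinks occupy different layers, so the only
active edges are the intended ones. The collar width enters only through the
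first part of the network, whose outputs lie in a fixed compact set. This gives
the bounds on the collar. \qed

\section{Conclusion and future work}\label{sec:conclusion}

From a suitable initialization that does not depend on the data, gradient
descent matches the best ReLU network whose width and depth are smaller by an
absolute constant. Gradient flow does the same for a given input distribution
and polynomially bounded weights, up to a constant factor in the size and a
small additive error. The optimal approximation rates in terms of width and
depth are therefore also rates for trained networks. Any stronger lower bound
for gradient training must restrict the initialization, the precision, or the
training time.

We have not determined the optimal H\"older rate for unrestricted weights in the
range $1\ll\ln N\ll\ln L$, which was left open in \cite{SYZ}.
Corollary~\ref{cor:approx}(i) shows only that gradient descent attains it,
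whatever it is. We also do not know whether the size in
Theorem~\ref{thm:flow} can be made independent of $B$ and $\eps$, as it is in
Theorem~\ref{thm:gd}. Finally, our control of the rates relies on the
homogeneity of ReLU, and a different idea is needed for bounded activation
functions.

\end{document}
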